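# Limits of Approximation for Two-stage Robust Steiner Forest on Trees and Robust Min-cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khandekar, Kortsarz, Mirrokni and Salavatipour gave a 3-approximation for the two-stage robust $k$-Steiner forest problem on trees, and proved that robust min-cut is APX-hard with three sinks. We ask how far these two results can be improved.

For unit-cost trees and every fixed inflation factor $\lambda\ge 3$, the best possible ratio for robust $k$-Steiner forest is exactly $4/3$: we achieve it in polynomial time and show that every smaller ratio is NP-hard. The threshold is also $4/3$ on stars with arbitrary costs and $\lambda\ge2$. For arbitrary trees and costs we obtain the ratio $e/(e-1)<1.582$, and show that this is the exact integrality gap of the linear program of Khandekar et al.

For undirected robust min-cut, with the inflation given in the input, we rule out ratios below $10/9$ for uniform inflation and below $7/6$ for two sink-dependent inflation factors, unless P = NP. We also show that two sinks suffice for APX-hardness. The lower bounds $4/3$, $10/9$ and $7/6$ rely on the 2026 preprints that prove the Unique Games Conjecture and the optimal hardness of vertex cover.

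## 1 Introduction

A network is often built before its demands are known. Links bought early are cheap but may go unused, while links bought after the demands appear are expensive. A planner who has no distribution on the demands can balance the two costs against the worst case.

**Two-stage robust optimization.** In the model of Dhamdhere et al. [5], edges are bought in Stage 1 at their nominal costs. An adversary then selects a *scenario*, and the solution is completed in Stage 2 at costs multiplied by an *inflation factor* $\lambda\ge1$. Feige et al. [6] let the adversary select any $k$ demands, so that there are exponentially many scenarios. Many problems in these models have constant-factor approximations. Much less is known about which constants are possible.

**Steiner forest on trees.** The input to the *robust $k$-Steiner forest* problem on trees consists of a tree with edge set $E$ and costs $c_e\ge0$, a set of terminal pairs, an integer $k\ge 1$, and $\lambda$. We identify each pair with the edge set of its path and write $T$ for the set of these paths. The goal is to find $E_1\subseteq E$ minimizing

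$$c(E_1)+\lambda\cdot\max_{T'\subseteq T,\ |T'|\le k} c\Big(\bigcup_{p\in T'}p\setminus E_1\Big).$$

We denote the minimum by OPT. Without uncertainty, Steiner forest on a tree is trivial. Any hardness of this problem is therefore caused by robustness alone.

**Min-cut.** The input to the *robust min-cut* problem is an undirected graph $G$ with edge costs, a source $s$, and a set of sinks, where sink $z$ has inflation factor $\lambda_z\ge1$. Given $E_1$, the *residual cost* of $z$ is the cost of a minimum $s$–$z$ cut in $G-E_1$. The goal is to minimize $c(E_1)$ plus the maximum, over sinks $z$, of $\lambda_z$ times the residual cost of $z$. The inflation is *uniform* if all $\lambda_z$ are equal.

### 1.1 Previous work

Khandekar et al. [10] obtained ratio 3 for robust $k$-Steiner forest on trees by rounding a linear program with an approximate separation oracle. Gupta, Nagarajan and Ravi [8] gave ratio 10 for general graphs and remarked that their method gives slightly less than 3 on trees. We know of no earlier hardness of approximation for trees.

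For robust min-cut, the best published ratio we know is 2 [18, 7]. Khandekar et al. [10] proved APX-hardness with three sinks. Their reduction turns a gap of $1+\alpha$ for three-terminal multiway cut into a gap of $(3+3\alpha)/(3+2\alpha)$. Since three-terminal multiway cut has a $12/11$-approximation [9], this bound cannot exceed $36/35$.

We use two recent preprints. One proves that vertex cover is NP-hard to approximate within any factor below 2 [16], and the other proves the Unique Games Conjecture [17]. Without them, Theorems 1.1 and 1.5 still hold conditionally on that conjecture, by [13] and [11, 14].

### 1.2 Our results

Our main result is the following pair of matching bounds.

**Theorem 1.1** *For every fixed $\lambda\ge2$ and $\epsilon>0$, it is NP-hard to approximate robust $k$-Steiner forest within $4/3-\epsilon$, even on stars with unit costs. The same holds for $k=1$ when $\lambda$ is part of the input.*

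**Theorem 1.2** *Robust $k$-Steiner forest on trees with unit costs has a deterministic polynomial-time $4/3$-approximation whenever $\lambda\ge3$ or $k=1$.*

For general costs we determine the strength of the relaxation used in [10].

**Theorem 1.3** *Robust $k$-Steiner forest on trees has a polynomial-time $e/(e-1)$-approximation for all costs, $k$ and $\lambda$. The worst-case integrality gap of the linear program of [10] is exactly $e/(e-1)$, already on stars with $k=1$.*

On stars one can go below this gap and meet the lower bound.

**Theorem 1.4** *For every fixed $\epsilon>0$, robust $k$-Steiner forest on stars has a polynomial-time $(4/3+\epsilon)$-approximation for all costs, $k$ and $\lambda$.*

Finally, we strengthen the hardness result of [10] in two directions.

**Theorem 1.5** *Let $\epsilon>0$, and let the inflation factors be part of the input. Unless P = NP, robust min-cut has no polynomial-time $(10/9-\epsilon)$-approximation with uniform inflation, and no polynomial-time $(7/6-\epsilon)$-approximation when the factors $\lambda_z$ take two values.*

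**Theorem 1.6** *Robust min-cut with uniform inflation is APX-hard with two sinks.*

With one sink the problem is ordinary minimum cut, so the number of sinks in Theorem 1.6 is optimal. We do not claim that Theorem 1.5 is tight. We also leave open the threshold for unit-cost trees with $\lambda<3$, and the threshold for trees with arbitrary costs, which lies between $4/3$ and $e/(e-1)$.

**Organization.** Sections 2 to 5 prove Theorems 1.1 to 1.4 in order. Section 6 treats robust min-cut.

## 2 Hardness of the robust $k$-Steiner forest problem on trees

Let $\tau(H)$ denote the size of a minimum vertex cover of a graph $H$. We derive Theorem 1.1 from the following result.

**Theorem 2.1** [16] *For every fixed $\epsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with $\tau(H)\le(1/2+\epsilon)n$ from those with $\tau(H)\ge(1-\epsilon)n$.*

Given $H$, $k$ and $\lambda\ge2$, build a unit-cost star with one leaf for each vertex of $H$. Every edge of $H$ becomes a terminal pair. Add $\lceil2\lambda k\rceil+k$ *spare* leaves, and pair each of them with the center.

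**Lemma 2.2** $\mathrm{OPT}=\min\{\tau(H)+\lambda k,\ 2\lambda k\}$.

**Proof:** Buying nothing costs at most $2\lambda k$. Buying the star edges of a minimum vertex cover leaves at most one edge on each path, and so costs at most $\tau(H)+\lambda k$.

Conversely, take a solution of cost less than $2\lambda k$. It leaves at least $k$ spare edges unbought. Let $S$ be the set of vertices of $H$ whose star edges it buys, and let $\nu$ be the size of a maximal matching in $H-S$. The adversary requests $\min\{\nu,k\}$ pairs of this matching and fills the scenario with unbought spare edges. Stage 2 then costs $\lambda(k+\min\{\nu,k\})$, so $\nu<k$. The set $S$ together with the matched vertices is a vertex cover. Hence the total cost is at least
$$|S|+\lambda\nu+\lambda k\ \ge\ |S|+2\nu+\lambda k\ \ge\ \tau(H)+\lambda k. \qquad\square$$

For fixed $\lambda\ge2$, take $k=\lceil n/\lambda\rceil$. The two cases of Theorem 2.1 give $\mathrm{OPT}\le(3/2+\epsilon)n+\lambda$ and $\mathrm{OPT}\ge(2-\epsilon)n$, respectively. By taking disjoint copies of $H$ we may assume $\lambda\le\epsilon n$, so the ratio tends to $4/3$ as $\epsilon\to0$. For $k=1$, take $\lambda=n$, which gives the same bounds without the additive $\lambda$. Theorem 1.1 follows.

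The same argument, applied to the earlier vertex cover gap of $1/\sqrt2+\epsilon$ versus $1-\epsilon$ [12], gives NP-hardness below $4-2\sqrt2>1.17$ without using the preprints.

## 3 A $4/3$-approximation on unit-cost trees

This section establishes Theorem 1.2. All edges have cost 1. We say that $F\subseteq E$ has *level* $L$ if every path of $T$ has at most $L$ edges outside $F$. Buying such a set in Stage 1 gives a total cost of at most $|F|+\lambda kL$. We call this number its *score*.

Root the tree anywhere. As in [10], an *up-path* joins a vertex to one of its ancestors. Every path of $T$ is the disjoint union of two up-paths, possibly empty.

### 3.1 The algorithm

For an integer $R\ge0$, consider the following linear program, which has polynomial size:

$$\mathrm{LP}(R)=\min\Big\{\sum_e x_e\ :\ \sum_{e\in p}(1-x_e)\le R\ \text{ for all }p\in T,\quad 0\le x\le1\Big\}.$$

We round it by systematic sampling along the tree, a standard form of dependent rounding.

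**Lemma 3.1** *Given $g\in[0,1]^E$, one can find in polynomial time a set $F$ with $|F|\le\sum_e(1-g_e)$ such that every up-path $Q$ has at most $\lceil g(Q)\rceil$ edges outside $F$.*

**Proof:** Let $h(v)$ be the sum of $g$ along the path from the root to $v$. Pick $\theta$ uniformly from $[0,1)$. Leave the edge from $u$ to its child $v$ out of $F$ exactly when $\lfloor h(v)+\theta\rfloor>\lfloor h(u)+\theta\rfloor$. Edge $e$ is left out with probability $g_e$. Along an up-path $Q$ the increments telescope, so at most $\lceil g(Q)\rceil$ edges are left out. There are only $O(|E|)$ different outcomes as $\theta$ varies, and we take the smallest. □

**Lemma 3.2** *For every integer $R\ge0$, one can find in polynomial time sets $F_0,F_1,F_2$ of levels $R+1$, $R$ and $2R$, respectively, such that*
$$|F_0|\le \mathrm{LP}(R)\qquad\text{and}\qquad 2|F_1|+|F_2|\le4\,\mathrm{LP}(R).$$

**Proof:** Let $x$ be optimal for $\mathrm{LP}(R)$ and put $r_e=1-x_e$. Obtain $F_0$ from Lemma 3.1 with $g=r$. A path of $T$ with up-paths $Q,Q'$ has at most $\lceil r(Q)\rceil+\lceil r(Q')\rceil<R+2$ edges outside $F_0$, as required.

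Write $[y]=\min\{1,\max\{0,y\}\}$. For $i\in\{1,2\}$, obtain $F_i$ from Lemma 3.1 with $g_e=[2ir_e-1]$. We claim that every up-path $Q$ satisfies

$$\lceil g(Q)\rceil<i\cdot r(Q)+\tfrac12. \tag{1}$$

Let $q=\lceil g(Q)\rceil$. The claim is clear if $q=0$. Otherwise at least $q$ edges of $Q$ have $g_e>0$, and each of them has $g_e\le2ir_e-1$. Thus $q-1<g(Q)\le2i\cdot r(Q)-q$, which is (1).

Adding (1) for the two up-paths of a path of $T$ shows that it has fewer than $iR+1$ edges outside $F_i$. So $F_i$ has level $iR$. Finally, $|F_1|\le\sum_e[2x_e]$ and $|F_2|\le\sum_e[4x_e-2]$. Checking $x_e\le1/2$ and $x_e>1/2$ separately gives $2[2x_e]+[4x_e-2]\le4x_e$. □

The algorithm computes these three sets for each $R\in\{0,1,\dots,|E|\}$ and buys a set of smallest score. Let $Z$ be this score. Using $F_0$, or averaging $F_1$ and $F_2$ with weights $2/3$ and $1/3$, we get for every such $R$

$$Z\le \mathrm{LP}(R)+\lambda k(R+1), \tag{2}$$

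$$Z\le\tfrac43\big(\mathrm{LP}(R)+\lambda kR\big). \tag{3}$$

### 3.2 The analysis

The score ignores the overlap between the $k$ paths of a scenario, while the optimum may benefit from it. The next lemma controls the difference. Let $E_1^*$ be an optimal Stage 1 solution.

**Lemma 3.3** *There are nonnegative integers $R\le|E|$, $\Delta$ and $j\le\min\{\Delta,k\}$ such that*
$$\mathrm{OPT}\ge|E_1^*|+\lambda(\Delta+kR)\qquad\text{and}\qquad \mathrm{LP}(R)\le|E_1^*|+\Delta+jR.$$
*If $k=1$, then $\Delta=j=0$.*

**Proof:** Choose $k$ paths of $T$ greedily, allowing repetitions. Each one maximizes the number of its edges that lie outside $E_1^*$ and outside the earlier paths. Let $g_1\ge\dots\ge g_k$ be these numbers. Set $R=g_k$ and $\Delta=\sum_i(g_i-R)$, and let $j$ be the number of indices with $g_i>R$. The $g_i$ are integers, so $j\le\Delta$. If $k=1$, both are zero.

The chosen paths form a scenario that needs $\Delta+kR$ edges in Stage 2. This gives the first inequality. Adding the first $j$ paths to $E_1^*$ adds $\Delta+jR$ edges. The resulting set has level $g_{j+1}=R$, so its indicator vector is feasible for $\mathrm{LP}(R)$. □

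Suppose first that $k=1$, or that $\lambda\ge3$ and $R\le2$. In both cases $\Delta+jR\le\lambda\Delta$. Hence $\mathrm{LP}(R)+\lambda kR\le\mathrm{OPT}$, and (3) gives $Z\le\frac43\mathrm{OPT}$.

It remains to treat $\lambda\ge3$ and $R\ge3$. Here
$$\Delta+jR=\Delta+3j+j(R-3)\le4\Delta+k(R-3)\le\tfrac\lambda3\big(4\Delta+k(R-3)\big).$$
Substituting this in (2) gives
$$Z\le|E_1^*|+\tfrac43\lambda\Delta+\tfrac13\lambda k(R-3)+\lambda k(R+1)=|E_1^*|+\tfrac43\lambda(\Delta+kR)\le\tfrac43\mathrm{OPT}.$$
Theorem 1.2 follows.

## 4 An $e/(e-1)$-approximation on arbitrary trees

We turn to Theorem 1.3. The linear program of [10] is

$$\mathrm{OPT}^*=\min_{x\in[0,1]^E}\Big\{\sum_e c_ex_e+\lambda\max_{T'\subseteq T,\ |T'|\le k}\ \sum_{e\in\bigcup T'}c_e(1-x_e)\Big\}.$$

### 4.1 The algorithm

The algorithm follows the thresholding template of [8]. Order the paths of $T$ greedily as $p_1,p_2,\dots$, where $p_i$ maximizes the cost $g_i$ of its edges that lie on no earlier path. For $i>|T|$, repeat any path and set $g_i=0$.

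Let $m=\lambda k$ and $\Gamma(t)=\int_0^t g_{\lceil u\rceil}\,du$. If we buy the first $j$ paths, the unbought part of any path costs at most $g_{j+1}$. The total cost is then at most $\Gamma(j)+mg_{j+1}$. The algorithm chooses $j\in\{0,\dots,|T|\}$ minimizing this bound. Let $Z$ be the minimum.

### 4.2 The analysis

Our lower bound is in the spirit of Polishchuk and Sysikaski [18], who compare the optimum for robust shortest path with about $\lambda$ greedily chosen terminals.

**Lemma 4.1** $\mathrm{OPT}^*\ge \Gamma(m)$.

**Proof:** Pick $\theta$ uniformly from $(0,\lambda]$ and take the scenario $\{p_{\lceil\theta+a\lambda\rceil}:a=0,\dots,k-1\}$. Let $\ell_i\le1$ be the length of $(i-1,i]\cap(0,m]$. Since $\lambda\ge1$, index $i$ is selected with probability $\ell_i/\lambda$. For any $x$, an edge $e$ first covered by $p_i$ contributes at least $c_ex_e+\ell_ic_e(1-x_e)\ge\ell_ic_e$ to the expected cost. The sum over all edges is $\sum_i\ell_ig_i=\Gamma(m)$. □

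We finish with the usual calculation for greedy coverage [15]. Every nonintegral $t>0$ satisfies $\Gamma(t)+m\Gamma'(t)\ge Z$. Hence $(e^{t/m}\Gamma(t))'\ge e^{t/m}Z/m$, and integrating over $[0,m]$ gives $\Gamma(m)\ge(1-1/e)Z$. Therefore
$$\mathrm{OPT}\le Z\le\tfrac e{e-1}\mathrm{OPT}^*\le\tfrac e{e-1}\mathrm{OPT}.$$

For the matching gap example, let $k=1$, $\lambda=n\ge2$ and $b=(1-1/n)^n$. Take a star with $n$ edges of costs $c_i=(1-1/n)^{i-1}$ for $1\le i\le n$, and $n$ further edges of cost $c_{n+1}=b$. Pair every leaf with the center.

Buying everything costs $n$. If the most expensive unbought edge has cost $c_{j+1}$, the total cost is at least $c_1+\dots+c_j+nc_{j+1}=n$. So $\mathrm{OPT}=n$. On the other hand, $x_e=1-b/c_e$ has value $\sum_{i\le n}(c_i-b)+nb=n(1-b)$. The ratio tends to $e/(e-1)$, and Theorem 1.3 follows.

## 5 A $(4/3+\epsilon)$-approximation on stars

We now prove Theorem 1.4. Identify each edge of the star with its leaf $v$, and put $w_v=\lambda c_v$. A path of $T$ is then a set of one or two leaves. We delete the leaves that lie on no path. Write $y^+=\max\{y,0\}$.

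### 5.1 The algorithm

The algorithm has a parameter $R\ge0$, chosen below. Define
$$a_v=\min\{w_v,R\},\qquad b_v=\min\{c_v,(w_v-R)^+\},\qquad c'_v=c_v-b_v,\qquad A=\sum_vb_v.$$
If $c'_v>0$, then $w_v=a_v+b_v$.

We run the local-ratio procedures for vertex cover [2] and for packing [1] on one common set of variables. Start with $y_v=0$ for all $v$. For each two-leaf path $\{u,v\}$ in turn, put
$$f_{uv}=\big(\min\{c'_u-y_u,\ \ c'_v-y_v,\ \ a_u+a_v-R-y_u-y_v\}\big)^+$$
and add $f_{uv}$ to both $y_u$ and $y_v$. At the end, let $\Phi=\sum f_{uv}$, $S_1=\{v:y_v=c'_v\}$ and $S_2=\{v:c'_v=0\}$. We always have $y_v\le c'_v$, so $S_2\subseteq S_1$.

**Lemma 5.1** *Buying $S_1$ gives total cost at most $A+2\Phi+kR$. Buying $S_2$ gives total cost at most $A+2kR$.*

**Proof:** A leaf in $S_2$ costs $b_v$. Any other leaf costs at most $b_v+R$ if requested, and at most $2k$ leaves are requested. This proves the second bound.

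A leaf in $S_1$ costs $b_v+y_v$. Any other leaf costs at most $b_v+y_v+(a_v-y_v)^+$ if requested. Since $\sum_vy_v=2\Phi$, it suffices to show that the terms $(a_v-y_v)^+$ over the unbought leaves of one path sum to at most $R$. Each term is at most $R$. Suppose two terms are positive, for leaves $u,v\notin S_1$. Neither leaf reached its capacity, so $a_u+a_v-y_u-y_v\le R$ held after $\{u,v\}$ was processed, and it still holds. □

### 5.2 The analysis

Let $S^*$ be an optimal Stage 1 solution. A *packing* is a family of disjoint nonempty sets of leaves outside $S^*$, each contained in a path of $T$. Let $\mu(j)$ be the largest $w$-weight of a packing with at most $j$ sets. Then $\mathrm{OPT}=c(S^*)+\mu(k)$.

**Lemma 5.2** *For every $R\ge0$, some packing $\mathcal X$ satisfies $c(S^*)+\sum_{X\in\mathcal X}(w(X)-R)\ge A+\Phi$.*

**Proof:** Consider the two-leaf paths that avoid $S^*$ and have $f_{uv}>0$. Their $f$-values sum to at least $\Phi-c'(S^*)$. Scan them in reverse order of processing, and greedily select a matching $M$.

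For $\{u,v\}\in M$, the number $a_u+a_v-R$ is at least $f_{uv}$ plus the $f$-values of all paths processed earlier that meet $\{u,v\}$. Every scanned path outside $M$ meets a member of $M$ processed later. Hence
$$\sum_{\{u,v\}\in M}(a_u+a_v-R)\ge\Phi-c'(S^*).$$

Form $\mathcal X$ from $M$ by adding $\{v\}$ for each unmatched $v\notin S^*$ with $w_v>R$. Then
$$\sum_{X\in\mathcal X}(w(X)-R)=\sum_{\{u,v\}\in M}(a_u+a_v-R)+\sum_{v\notin S^*}(w_v-R)^+\ \ge\ \Phi-c'(S^*)+\sum_{v\notin S^*}b_v.$$
Adding $c(S^*)=c'(S^*)+\sum_{v\in S^*}b_v$ gives the lemma. □

Packings are matchings in a graph, once every leaf is given a private neighbor to represent its singleton. It follows that $\mu(j-1)+\mu(j+1)\le2\mu(j)$. Indeed, if an optimal matching for $j+1$ has at most $j$ edges, this is immediate. Otherwise, exchange an alternating path with an optimal matching for $j-1$ to get two matchings with at most $j$ edges each.

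Let $R^*=\mu(k+1)-\mu(k)\ge0$. By concavity, $\mu(j)-jR^*\le\mu(k)-kR^*$ for all $j\ge 0$. In particular $kR^*\le\mathrm{OPT}$. For every $R\ge R^*$, Lemma 5.2 now gives
$$A+\Phi\le\mathrm{OPT}-kR^*.$$

Section 4 computes a number $Z$ between OPT and $2\,\mathrm{OPT}$. We try $R=i\epsilon Z/(2k)$ for $i=0,\dots,\lceil2/\epsilon\rceil$ and return the solution with the smallest bound in Lemma 5.1. One trial has $kR^*\le kR\le kR^*+\epsilon\,\mathrm{OPT}$. For this trial the smaller bound is at most
$$\tfrac23(A+2\Phi+kR)+\tfrac13(A+2kR)\le\tfrac43(A+\Phi+kR)\le\tfrac43(1+\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ gives Theorem 1.4.

## 6 Hardness of the robust min-cut problem

For a vertex set $U$, let $\partial U$ denote the set of edges leaving it. We prove Theorem 1.5 first.

### 6.1 The source problem

For a loopless multigraph $H=(V,E_H)$ with $m$ edges, let $\mathrm{uncut}(H)$ be the minimum number of monochromatic edges in a 2-coloring of $V$. The next result was proved under the Unique Games Conjecture in [11, 14], and [17] removes the assumption. As usual, we replace edge weights by parallel edges.

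**Theorem 6.1** [11, 14, 17] *There is a constant $c_0>0$ such that, for every sufficiently small fixed $\eta>0$, it is NP-hard to distinguish $\mathrm{uncut}(H)\le\eta m$ from $\mathrm{uncut}(H)\ge c_0\sqrt\eta\,m$.*

For a partial coloring $\sigma:V\to\{-1,0,1\}$, define
$$\mathrm{vol}(\sigma)=\sum_v\deg(v)|\sigma_v|,\qquad \mathrm{bad}(\sigma)=\sum_{uv\in E_H}|\sigma_u+\sigma_v|.$$
These quantities, and the recursion in the next proof, are due to Trevisan [19].

**Lemma 6.2** *Fix $\delta\in(0,1)$. Suppose a polynomial-time algorithm, given $H$ and a number $b>0$ with $\mathrm{uncut}(H)\le b$, finds $\sigma$ with $\mathrm{vol}(\sigma)\ge\delta m$ and $\mathrm{bad}(\sigma)\le b/\delta$. Then P = NP.*

**Proof:** Let $b=\eta m$ and suppose $\mathrm{uncut}(H)\le b$. Run the algorithm and fix the colors of the vertices with $\sigma_v\ne0$. Repeat with the same $b$ on the subgraph induced by the other vertices.

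Each round removes at least a $\delta/2$ fraction of the remaining edges. A removed edge can end up monochromatic only if it contributes to $\mathrm{bad}(\sigma)$ in that round. After $\lceil(2/\delta)\ln(1/\eta)\rceil$ rounds at most $b$ edges remain, and we color the remaining vertices arbitrarily. This leaves $O(\delta^{-2}\eta\log(1/\eta))\,m$ monochromatic edges. For small $\eta$ this is less than $c_0\sqrt\eta\,m$, so we distinguish the two cases of Theorem 6.1. □

### 6.2 The construction

Fix a small constant $\gamma>0$, and let $H,b$ be as in Lemma 6.2. We may assume that $H$ has $m\ge1$ edges and no isolated vertices, so $|V|\le2m$. Put
$$N=\lceil4/\gamma\rceil,\qquad d_v=N\deg(v),\qquad D=\sum_vd_v=2Nm,\qquad K=\frac{\gamma D}{2b}.$$

We build two instances, which share the following parts.

- There are a source $s$, a sink $t$, and two vertices $v^+,v^-$ for each $v\in V$.
- Each edge $uv$ of $H$ gives two *linking* edges $u^+v^-$ and $u^-v^+$, each of cost $K$.
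- Each $v\in V$ has $d_v$ *outer* sinks. Each is joined to $v^+$ and $v^-$ by edges of cost 1, and to $s$ by an edge of cost 2.
- There are $3D$ *spare* sinks, each joined only to $s$, by an edge of cost 3.

In **Instance I**, we join $t$ to each of $v^+$ and $v^-$ by an edge of cost $d_v/2$. All sinks have inflation factor $D$.

In **Instance II**, each $v$ instead gets $d_v$ *inner* sinks. Each is joined to $v^+$ and $v^-$ by edges of cost 1, and to $t$ by an edge of cost 2. We also add an edge $st$ of cost $D$. Sink $t$ has inflation factor 4, and all other sinks have inflation factor $4D/3$.

The idea is that almost every outer or inner sink needs one of its edges cut in Stage 1. The cut for $t$ can reuse these edges fully only if it separates $v^+$ from $v^-$. Rewarding the separation of opposite vertices is familiar from the hardness of sparsest cut [3]. Here the reward comes from sharing edges between scenarios.

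### 6.3 The analysis

**Lemma 6.3** *The optimum is at most $(9/2+\gamma)D$ in Instance I and at most $(6+\gamma)D$ in Instance II.*

**Proof:** Take a coloring of $H$ by $+$ and $-$ with at most $b$ monochromatic edges. Let $U$ consist of $t$, the inner sinks if there are any, and the copy of each $v$ that matches its color. Buy $\partial U$, except for the edge $st$ in Instance II.

The linking edges bought cost at most $2bK=\gamma D$. The other edges bought cost $D+D/2$ in Instance I and $2D$ in Instance II. Every sink other than $t$ has remaining incident edges of total cost 3. The residual cost of $t$ is 0 in Instance I and $D$ in Instance II. So Stage 2 costs at most $3D$ and $4D$, respectively. □

Now let $E_1$ be any Stage 1 solution, with total cost $Z$. Let $U$ be the side containing $t$ of a minimum $s$–$t$ cut in $G-E_1$. Define
$$\sigma_v=\mathbf 1[v^+\in U]-\mathbf 1[v^-\in U],\qquad X=\sum_{v:\,\sigma_v\ne0}d_v=N\,\mathrm{vol}(\sigma).$$

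**Lemma 6.4** *Let $L=5$ in Instance I and $L=7$ in Instance II. Then $K\cdot\mathrm{bad}(\sigma)\le Z$ and $Z\ge LD-X-|V|-5$.*

**Proof:** For each edge $uv$ of $H$, at least $|\sigma_u+\sigma_v|$ of its two linking edges lie in $\partial U$. Since $c(\partial U)\le Z$, the first inequality follows.

Let $B_t$ be the residual cost of $t$, and let $B$ be the largest residual cost of any other sink. If $E_1$ contains all spare edges, then $Z\ge9D$ and we are done. So assume $B\ge3$. Put $F=E_1\cup\partial U$, and note that $c(F)=c(E_1)+B_t$.

The following table gives lower bounds on the cost of $\partial U$ within each group of edges belonging to $v$.

| Group of edges | Both of $v^\pm$ in $U$ | Exactly one in $U$ | Neither in $U$ |
|---|---|---|---|
| At the outer sinks of $v$ | $2d_v$ | $d_v$ | $0$ |
| From $t$ to $v^\pm$ (Instance I) | $0$ | $d_v/2$ | $d_v$ |
| At the inner sinks of $v$ (Instance II) | $0$ | $d_v$ | $2d_v$ |

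Call a sink *touched* if $E_1$ contains one of its edges. Suppose two outer sinks $z,z'$ of $v$ are untouched. Then $z$ can send four units of flow to $s$ in $G-E_1$: two directly, and one through each of $v^+,v^-$ and then $z'$. Similarly, if two inner sinks of $v$ are untouched, each can send four units to $t$, and so has residual cost at least $\min\{4,B_t\}$. We conclude:

(a) If $B<4$, at least $d_v-1$ outer sinks of each $v$ are touched.

(b) If $B<4$ and $B_t\ge4$, at least $d_v-1$ inner sinks of each $v$ are touched.

*Instance I.* If $B_t\ge5$, then $Z\ge5D$. Otherwise $Z\ge c(F)-5+DB$. The table gives $c(F)\ge D$, which settles the case $B\ge4$.

If $B<4$, then (a) adds at least $d_v-1$ to the cost of $F$ in the last column of the table. Hence $c(F)\ge2D-X/2-|V|$. Together with $B\ge3$, this gives the bound.

*Instance II.* The Stage 2 cost is $W=\max\{4B_t,\,4DB/3\}\ge4D$, and
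$$Z=c(F)-B_t+W\ \ge\ c(F)+\tfrac34W.$$
The table and the edge $st$ give $c(F)\ge3D$. If $B\ge4$, then $\frac34W\ge4D$, so $Z\ge7D$. If $B_t<4$, then $Z\ge3D-4+4D$.

In the remaining case both (a) and (b) apply. They add at least $d_v-1$ to the cost of $F$ for each $v$ with $\sigma_v=0$. Hence $c(F)\ge4D-X-|V|$, and $Z\ge c(F)+3D$ gives the bound. □

Suppose an algorithm has ratio $10/9-\epsilon$ on Instance I, or $7/6-\epsilon$ on Instance II. If $\gamma$ is small enough in terms of $\epsilon$, Lemma 6.3 shows that its solution has $Z\le(L-2\gamma)D$. Since $|V|+5\le7m\le\gamma D$, Lemma 6.4 gives $X\ge\gamma D$. Thus one minimum cut computation yields $\sigma$ with
$$\mathrm{vol}(\sigma)\ge2\gamma m\qquad\text{and}\qquad\mathrm{bad}(\sigma)\le7D/K=14b/\gamma.$$
Lemma 6.2 with $\delta=\gamma/14$ now gives Theorem 1.5.

### 6.4 Two sinks

As in [10], we reduce from multiway cut. The differences are that one terminal serves as the source, and that the inflation factor is slightly below 2.

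By [4], there is a constant $\alpha\in(0,1]$ for which the following is NP-hard. Given a graph with edge costs and terminals $s,t_1,t_2$, decide whether the cheapest edge set separating all three terminals costs at most 1 or at least $1+\alpha$.

Take $s$ as the source and $t_1,t_2$ as the sinks. Add edges $st_1$ and $st_2$ of cost $p=4/\alpha$, and set $\lambda=2-\alpha/2$. In the first case, buy the multiway cut of the original graph in Stage 1 and the new edge $st_i$ in scenario $t_i$. This costs at most $\lambda p+1$.

In the second case, consider any $E_1$. Let $U_i$ be the side containing $t_i$ of a minimum $s$–$t_i$ cut after $E_1$ is removed. If some $U_i$ contains both sinks, the total cost is at least $c(\partial U_i)\ge2p=\lambda p+2$. Otherwise $\partial U_1\cup\partial U_2$ separates all three terminals and contains both new edges. Averaging the two scenarios and using $\lambda/2\le1$, the total cost is at least
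$$\tfrac\lambda2\,c(\partial U_1\cup\partial U_2)\ \ge\ \tfrac\lambda2(2p+1+\alpha)\ \ge\ \lambda p+1+\tfrac\alpha2.$$
Since $\lambda$ and $p$ are constants, the optima in the two cases differ by a constant factor greater than 1. Theorem 1.6 follows.
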